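# Improving a Cut Without Losing Its Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cut-improvement algorithm receives a cut $(T,\bar T)$ of a graph and competes with every cut $(C,\bar C)$ that is $\varepsilon$-correlated with it. The spectral algorithm of Mahoney, Orecchia and Vishnoi and the flow algorithm of Andersen and Lang bound the conductance of their output. Neither guarantees that the output keeps the correlation demanded of $C$.

We give a nearly-linear-time algorithm whose output has correlation at least $(1-\delta)\varepsilon$, for any fixed $\delta>0$. If $C$ has conductance $\phi$ and $T$ holds a fraction $\tau\le 1/2$ of the volume, the output has conductance
$$O\Big(\min\Big\{\frac{\phi}{\max\{\varepsilon,\sqrt{\varepsilon\tau}\}},\ \sqrt{\phi\log(2+\varepsilon/\tau)}\Big\}\Big),$$
where the second bound also carries the additive cost of moving one vertex. In particular, Cheeger's bound survives the correlation constraint whenever $\varepsilon\le\tau$. Under the Small-Set Expansion Hypothesis, this trade-off is optimal up to a constant factor for all $\phi$, $\tau$ and $\varepsilon\le1/20$, even among polynomial-time algorithms. We also obtain, in nearly linear time, an $O(\log^2 n\log\log n)$-approximation that loses no correlation at all.

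## 1 Introduction

**Graph partitioning and conductance.** The conductance $\phi(S)$ of a cut is the number of edges it cuts divided by the volume of its smaller side. Minimizing it is NP-hard. If the optimum is $\phi(G)$, Cheeger's inequality yields a cut of conductance at most $2\sqrt{\phi(G)}$, and semidefinite programming yields $O(\sqrt{\log n})\,\phi(G)$ [ARV04].

**Cut-improvement algorithms.** Often one wants a good cut that resembles a given cut $(T,\bar T)$. Mahoney, Orecchia and Vishnoi [MOV09] measure resemblance by a correlation $K\in[0,1]$, defined below. Their main theorem gives, for each $\beta\in[0,1)$ and in time $\tilde O(m/\phi^2(S))$, a cut $S$ with
$$\phi(S)\le 2\sqrt{\frac{\phi(C)}{1-\beta+\beta\varepsilon}}\qquad\text{whenever }K(C,T)\ge\varepsilon. \tag{1}$$
The theorem says nothing about $K(S,T)$. Indeed, (1) is strongest at $\beta=0$, where the algorithm ignores $T$.

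**Previous work.** The journal version [MOV12] runs in nearly linear time and imposes a correlation constraint on the relaxed vector, but its rounding theorem controls only conductance. On the flow side, Andersen and Lang [AL08], extending [LR04], obtain conductance linear in $\phi(C)$. Orecchia and Zhu [OZ14] make this method local, and Veldt, Klymko and Gleich [VKG19] add penalties for dropping seed vertices. The survey [FLGM23] covers this line of work. To our knowledge, none of these results guarantees that a constant fraction of the correlation is retained.

**This paper.** We require the output to satisfy essentially the same constraint as the cuts it competes with. We determine the best conductance guarantee independent of $n$ under this requirement, and we attain it in nearly linear time.

### 1.1 Our Results

**Preliminaries.** The graph $G=(V,E)$ is connected, undirected and unweighted, with $n$ vertices and $m$ edges. Parallel edges are allowed, with $m\le n^{O(1)}$. Write $d_i$ for degrees, $\mathrm{vol}(S)=\sum_{i\in S}d_i$, $M=2m$, and
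$$\mu(S)=\frac{\mathrm{vol}(S)}M,\qquad \partial(S)=\frac{|E(S,\bar S)|}{M},\qquad \phi(S)=\frac{\partial(S)}{\min\{\mu(S),\mu(\bar S)\}}.$$
We call $\mu(S)$ the measure of $S$. We assume $\tau:=\mu(T)\le1/2$ and let $\Delta$ be the largest degree in $T$.

**Correlation between cuts.** Let $\mathrm{cov}(S)=\mu(S\cap T)-\tau\mu(S)$. The correlation $K$ of [MOV09] and the quantity $F$ implicit in [AL08] are
$$K(S,T)=\frac{\mathrm{cov}(S)^2}{\tau(1-\tau)\mu(S)\mu(\bar S)},\qquad F(S,T)=\frac{\mathrm{cov}(S)}{(1-\tau)\mu(S)}.$$
A *target* is a set $C$ with $K(C,T)\ge\varepsilon$ and $\mu(C)\le1/2$. The last condition loses nothing, since $K$ and $\phi$ are invariant under complementation.

**Main Theorem.**

**Theorem 1.1.** *Let $\varepsilon\in(0,1]$ and $\delta\in(0,1)$. The randomized algorithm CORIMPROVE runs in time $\tilde O(m/\delta^{O(1)})$. With high probability it outputs a cut $(S,\bar S)$ with*
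$$K(S,T)\ge(1-\delta)\varepsilon$$
*such that, for every target $C$,*

*(a)* $\displaystyle \phi(S)\le\frac{160}{\delta}\cdot\frac{\phi(C)}{|F(C,T)|}\le\frac{160}{\delta}\cdot\frac{\phi(C)}{\max\{\varepsilon,\sqrt{\varepsilon\tau}\}}$;

*(b)* $\displaystyle \phi(S)\le O_\delta\Big(\sqrt{\phi(C)\log(2+\varepsilon/\tau)}\Big)+O\Big(\frac{\Delta}{\mathrm{vol}(C)}\Big)$;

*(c)* $\phi(S)\le O(\log^2n\log\log n)\cdot\phi(C)$.

The last term in (b) arises because vertices cannot be split. It is absorbed by the first term in bounded-degree graphs, and whenever $\Delta^2\le|E(C,\bar C)|\,\mathrm{vol}(C)$. Bound (c) alone can be achieved with $\delta=0$ (Lemma 1.3).

**Optimality.** Define
$$\Psi(\phi,\varepsilon,\tau)=\min\Big\{1,\ \frac{\phi}{\max\{\varepsilon,\sqrt{\varepsilon\tau}\}},\ \sqrt{\phi\log(2+\varepsilon/\tau)}\Big\}.$$
We use "SSE-hard" in the sense of [RST12]. Such problems are NP-hard if the Small-Set Expansion Hypothesis [RS10] holds.

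**Theorem 1.2.** *For each $\delta\in(0,1)$ there is $c_\delta>0$ with the following property. For all fixed $\phi\in(0,1]$, $\varepsilon\in(0,1/20]$ and rational $\tau\in(0,1/2]$, it is SSE-hard to distinguish between these cases:*

- *YES: some cut $C$ has $K(C,T)\ge\varepsilon$ and $\phi(C)\le\phi$.*
- *NO: every cut $S$ with $K(S,T)\ge(1-\delta)\varepsilon$ has $\phi(S)\ge c_\delta\Psi(\phi,\varepsilon,\tau)$.*

*This holds on instances with $\mu(T)=\tau+o(1)$ and maximum degree $o(m)$.*

On these instances $\Delta/\mathrm{vol}(C)=o(1)$ for every target, by Fact 3.2. So Theorem 1.1 gives conductance $O_\delta(\Psi)$, and the two theorems match.

### 1.2 Overview and Techniques

Put $\eta=\delta/10$, and let $\kappa=O(\log^2n\log\log n)$ be the quality of the tree in Theorem 3.3. For a target $C$ write
$$c=\mu(C),\qquad p=\frac{|\mathrm{cov}(C)|}{c}=(1-\tau)|F(C,T)|.$$
We call $p$ the *bias* of $C$. By Fact 3.2, every target has measure at most
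$$w:=\min\Big\{\frac12,\ \frac{\tau}{\tau+\varepsilon(1-\tau)}\Big\},\qquad\text{and}\qquad \frac1w\le2+\frac\varepsilon\tau .$$
The algorithms in the next three lemmas succeed with high probability.

**Trees.** The correlation of $S$ depends only on the point $(\mathrm{vol}(S\cap T),\mathrm{vol}(S\setminus T))$. The points of insufficient correlation form a convex region, the inside of an ellipse. A dynamic program on a tree therefore needs to store only convex hulls.

**Lemma 1.3.** *In time $\tilde O(m)$ one can compute a list of cuts such that, for every cut $C$, some listed $S$ has $K(S,T)\ge K(C,T)$ and $\phi(S)\le9\kappa\,\phi(C)$.*

This lemma handles targets of very small bias or conductance. The other steps may therefore spend time polynomial in $1/p$ or $1/\phi(C)$.

**Flows.** Replacing the ellipse by a suitable tangent line turns the problem into a minimum-cut problem.

**Lemma 1.4.** *In time $\tilde O(m/\eta^{O(1)})$ one can compute a list of cuts such that, for every target $C$ with $p\ge1/\kappa$, some listed $S$ has $K(S,T)\ge(1-8\eta)K(C,T)$ and $\phi(S)\le8\phi(C)/(\eta p)$.*

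**The spectral step.** Flows perform poorly when the bias is small. In that case we first ignore $T$ and look for a set of suitable measure.

**Lemma 1.5.** *Given $\phi_0\in(0,1]$, in time $\tilde O(m/(\eta\phi_0)^{O(1)})$ one can compute a possibly empty set $U$ with*
$$\mu(U)\le(1+\eta)w,\qquad\partial(U)\le\psi\,\mu(U),\qquad\psi=O_\eta\big(\sqrt{\phi_0\log(1/w)}\big),$$
*such that $\mu(U)\ge\mu(C)/2$ for every $C$ with $\mu(C)\le w$ and $\phi(C)\le\phi_0$.*

This conductance bound is known in polynomial time [RST10]. The point of the lemma is the running time, which has no polynomial dependence on $1/w$.

**Restoring the correlation.** A small bias is cheap to create by adding vertices of $T$.

**Lemma 1.6.** *Let $C$ be a target with $p\le\eta/16$ and $\Delta\le\mathrm{vol}(C)/10$, and suppose $c/2\le\mu(U)\le(1+\eta)w$. Starting from $U$, add the vertices of $T\setminus U$ one at a time, in any order. Some set in this sequence has correlation at least $(1-\delta)\varepsilon$, and the first such set $S$ satisfies*
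$$\phi(S)\le2\,\frac{\partial(U)}{\mu(U)}+32p+\frac{4\Delta}{\mathrm{vol}(C)}.$$

**The algorithm.**

> 1. **Input:** $G$, $T$, $\varepsilon$, $\delta$.
> 2. Form a list from the cuts of Lemmas 1.3 and 1.4.
> 3. For each power of two $\phi_0\in[\kappa^{-2},1]$, compute the set $U$ of Lemma 1.5. Add vertices of $T$ to it until it is a cut of correlation at least $(1-\delta)\varepsilon$. If this happens, append the cut to the list.
> 4. **Output:** a cut of least conductance among the listed cuts of correlation at least $(1-\delta)\varepsilon$.
>
> Figure 1: Algorithm CORIMPROVE

**Proof of Main Theorem.** The running time follows from the lemmas, since $1/\phi_0\le\kappa^2$. The correlation bound holds by Step 4. Fix a target $C$.

Lemma 1.3 gives (c). We also have
$$\phi(S)\le\frac{8\phi(C)}{\eta p}, \tag{2}$$
by Lemma 1.4 if $p\ge1/\kappa$ and by Lemma 1.3 otherwise. Since $p\ge|F(C,T)|/2$, this and Fact 3.2 give (a).

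For (b), there are three easy cases.

- If $\phi(C)\le\kappa^{-2}$, then $\phi(S)\le9\kappa\phi(C)\le9\sqrt{\phi(C)}$.
- If $p\ge\eta\sqrt{\phi(C)}/16$, then (2) gives $\phi(S)\le128\sqrt{\phi(C)}/\eta^2$.
- If $\Delta>\mathrm{vol}(C)/10$, then $\phi(S)\le1<10\Delta/\mathrm{vol}(C)$.

Otherwise, Step 3 tries some $\phi_0\in[\phi(C),2\phi(C)]$. As $c\le w$, the set $U$ of Lemma 1.5 satisfies the hypotheses of Lemma 1.6. Hence $\phi(S)\le2\psi+2\eta\sqrt{\phi(C)}+4\Delta/\mathrm{vol}(C)$, which is (b). ∎

**Rest of the paper.** Section 2 compares Theorem 1.1 with earlier results, and Section 3 collects tools. Section 4 proves the four lemmas, and Section 5 proves Theorem 1.2.

## 2 Comparison with Previous Algorithms

### 2.1 Spectral and flow improvement

For $\beta\ge1-\varepsilon$, where the relaxation of [MOV09] is strongly biased towards $T$, the right side of (1) is $\Theta(\sqrt{\phi(C)/\varepsilon})$. For fixed $\delta$, bound (a) is at most a constant times the square of this, on every graph.

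When $\varepsilon\le\tau$, bound (b) is $O(\sqrt{\phi(C)})$ apart from the one-vertex term. This matches (1) at its best value $\beta=0$, and the output is now correlated with $T$. For general $\beta$, run CORIMPROVE with
$$\varepsilon'=\min\{\varepsilon,\ \tau e^{1/(1-\beta+\beta\varepsilon)}\}.$$
Then (b) recovers (1), up to a constant and the one-vertex term, in time $\tilde O(m)$ and with $K(S,T)\ge(1-\delta)\varepsilon'$.

Andersen and Lang obtain $\phi(S)\le\phi(C)/F(C,T)$ when $F(C,T)>0$. Their output can have arbitrarily small correlation: if the unique minimum-conductance cut of $G$ is a tiny subset of $T$, it is returned. Bound (a) matches their guarantee up to a factor $O(1/\delta)$ while keeping the correlation. Bounds (b) and (c) remain useful as $F\to0$.

### 2.2 Partitioning under constraints

Several general tools handle side constraints in polynomial time. Räcke's trees [Räc08], combined with dynamic programming, give an $O(\log n)$-approximation, so the interest of (c) is its running time. Semidefinite programs handle volume constraints [RST10, BFK+14]. Hierarchies of such programs handle global cardinality constraints, with an exponent that depends on the accuracy [RT12].

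Bounds (a) and (b) do not depend on $n$, and they are obtained in nearly linear time. We claim no improvement for unconstrained minimum conductance.

## 3 Preliminaries

### 3.1 Definitions

Let $\mu_i=d_i/M$. For vectors or scalars $u=(u_i)_{i\in V}$, define
$$\mathcal E(u)=\frac1M\sum_{ij\in E}\|u_i-u_j\|^2 .$$
The *matrix* of a quadratic form on $x\in\mathbb R^V$ is always taken in the coordinates $y_i=\sqrt{\mu_i}\,x_i$. Thus $\sum_i\mu_ix_i^2$ has matrix $I$, and $\mathcal E$ has as its matrix the normalized Laplacian $\mathcal L$, with $0\preceq\mathcal L\preceq2I$. Arithmetic operations on reals have unit cost.

### 3.2 Basic Facts

**Fact 3.1.** *For all $S,S'\subseteq V$, we have $|\mathrm{cov}(S)|\le\min\{\mu(S),\mu(\bar S)\}$ and $\partial(S)\le\partial(S')+\mu(S\triangle S')$.*

*Proof.* We have $\mathrm{cov}(S)=\sum_{i\in S}(1_T(i)-\tau)\mu_i=-\mathrm{cov}(\bar S)$. Moving vertex $i$ changes $\partial$ by at most $\mu_i$. ∎

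**Fact 3.2.** *Every target satisfies $\varepsilon\tau/4\le c\le w$ and $|F(C,T)|\ge\max\{\varepsilon,\sqrt{\varepsilon\tau}\}$.*

*Proof.* Fact 3.1 gives $K(C,T)\le4c/\tau$. Next, $-\tau c\le\mathrm{cov}(C)\le\tau(1-c)$ and $c\le1/2$, so $|\mathrm{cov}(C)|\le\tau(1-c)$. Applying this to one factor of $\mathrm{cov}(C)^2$ gives $K\le|F|$. Applying it to both gives $\varepsilon\le\frac{\tau(1-c)}{(1-\tau)c}$, and hence $c\le w$. Finally, $F^2=K\frac{\tau(1-c)}{(1-\tau)c}\ge\varepsilon\tau$. ∎

We use three algorithmic results.

**Theorem 3.3 (Tree cut sparsifiers [ADK25]).** *In time $\tilde O(m)$ one can compute, with high probability, a weighted tree whose nodes include $V$ and which has the following property. For every $S\subseteq V$, the minimum weight of a tree cut separating $S$ from $V\setminus S$ lies between $|E(S,\bar S)|$ and $\kappa|E(S,\bar S)|$, where $\kappa=O(\log^2n\log\log n)$.*

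**Theorem 3.4 (Topology trees [Fre97]).** *Given an $N$-node tree of maximum degree three, one can compute in linear time partitions $\mathcal A_0,\dots,\mathcal A_h$ of its nodes into connected clusters, with $h=O(\log N)$ and at most three edges leaving each cluster. The partition $\mathcal A_0$ consists of singletons, and $\mathcal A_h$ has one cluster. Each cluster of $\mathcal A_{l+1}$ is a cluster of $\mathcal A_l$ or the union of two adjacent ones.*

**Theorem 3.5 (Fair cuts [LNPS23]).** *Given an undirected $m$-edge network with polynomially bounded integer capacities and $\alpha\in(0,1]$, one can compute a $(1+\alpha)$-fair source–sink cut in time $\tilde O(m/\alpha^3)$, with high probability. Here fair means that some feasible flow uses at least a $1/(1+\alpha)$ fraction of the capacity of every cut edge, in the direction leaving the source side.*

## 4 Proofs

### 4.1 Trees

We prove Lemma 1.3. Dynamic programming on a cut sparsifier is standard (see [Räc08, ALLS24]). Convexity is what lets it keep the correlation exactly in nearly linear time.

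*Preparing the tree.* Take the tree of Theorem 3.3. Repeatedly delete leaves outside $V$ and suppress degree-two nodes outside $V$, keeping the lighter edge. This leaves $O(n)$ nodes. Every edge now separates two vertices of $V$, so it has weight at least $1$.

Cap all weights at $m$, and replace nodes of high degree by paths of weight-$m$ edges so that the maximum degree is three. The guarantee of Theorem 3.3 persists, because no cut of $G$ has more than $m$ edges. Now apply Theorem 3.4.

*Signatures.* Consider a $0/1$ labeling of the nodes of a cluster $A$, and let $S\subseteq A\cap V$ be the set of vertices labeled $1$. The *point* of the labeling is $(\mathrm{vol}(S\cap T),\mathrm{vol}(S\setminus T))$. Its *signature* consists of the labels of the at most three nodes incident to edges leaving $A$, together with estimates of three quantities:

- the weight of the tree edges cut inside $A$;
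- $\mathrm{vol}(S)$;
- $\mathrm{vol}((A\cap V)\setminus S)$.

For singletons the estimates are exact. For a union of two clusters, add their estimates, including the weight of the joining edge in the first estimate if that edge is cut. Then round each nonzero result up to a power of $1+1/h$.

Every estimate lies between the true value and three times that value. Each cluster has $O((h\log m)^3)$ signatures, and the signatures on two clusters determine the signature on their union.

*Hulls.* For each cluster and signature, we compute the convex hull of the points of all labelings with that signature. For a union of two clusters, this is the hull of the Minkowski sums of their hulls, taken over all pairs of signatures producing the given one.

A hull for $A$ has integer vertices in $[0,\mathrm{vol}(A\cap V)]^2$, so it has at most $2(\mathrm{vol}(A\cap V)+1)$ vertices. Planar hulls and Minkowski sums of convex polygons take nearly linear time. Each level therefore takes time $\tilde O(m)$. Back-pointers recover a labeling for any hull vertex.

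For each root signature whose two volume estimates are positive, we list the set corresponding to a hull vertex of maximum correlation.

*Correctness.* Extend $1_C$ to a minimum-weight labeling of the tree, and let $S$ be the set listed for its signature. As the two labelings have the same estimates,
$$|E(S,\bar S)|\le3\kappa|E(C,\bar C)|,\qquad \mathrm{vol}(S)\ge\tfrac13\mathrm{vol}(C),\qquad\mathrm{vol}(\bar S)\ge\tfrac13\mathrm{vol}(\bar C).$$
So $\phi(S)\le9\kappa\phi(C)$.

Both $\mathrm{cov}$ and $\mu$ are linear functions of the point, so
$$\mathrm{cov}^2-K(C,T)\,\tau(1-\tau)\,\mu(1-\mu)$$
is a convex function of it. This function vanishes at the point of $C$, and is therefore nonnegative at some vertex of the hull. Hence $K(S,T)\ge K(C,T)$. ∎

### 4.2 Flows

We prove Lemma 1.4. The networks are of the type used in [AL08, OZ14], with parameters chosen to describe a tangent line.

*The networks.* A *grid value* is a number $a2^j$ with $a,j$ integers and $1\le a\le2\lceil1/\eta\rceil$. Consecutive grid values have ratio at most $1+\eta$. Enumerate:

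- a sign $\sigma\in\{\pm1\}$;
- grid values $\zeta\in[1,\sqrt M]$ and $\rho$ with $\rho\zeta\in[1/(2\kappa),1]$;
- a power of two $\lambda\in[1/M,4\kappa/\eta]$.

For each choice, define
$$\ell(v)=\frac12\Big(\zeta v+\frac{1-v}\zeta\Big)\ge\sqrt{v(1-v)},\qquad g(X)=\sigma\,\mathrm{cov}(X)-\rho\,\ell(\mu(X)).$$
Then $g(X)=g(\emptyset)+\sum_{i\in X}g_i\mu_i$ with $|g_i|\le2$.

Give each edge of $G$ capacity $1/M$. Join $i$ to the source if $g_i>0$, and to the sink if $g_i<0$, with capacity $\lambda|g_i|\mu_i$. The capacities have a common denominator of polynomial size. Compute a $(1+\alpha)$-fair cut with $\alpha=\eta\rho\zeta/8$, and list its source side $S\subseteq V$ unless it is $\emptyset$ or $V$. Since $\alpha\ge\eta/(16\kappa)$, the total time is as claimed.

*A consequence of fairness.* Let $b_i$ be the net flow from $i$ into the edges of $G$, under the flow that witnesses fairness. Then $b(S)\ge\partial(S)/2$ and $b(C)\le\partial(C)$. Feasibility and fairness on the source and sink edges give
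$$b_i\le\lambda(g_i+2\alpha)\mu_i\quad(i\in S),\qquad b_i\ge\lambda(g_i-2\alpha)\mu_i\quad(i\notin S).$$
With $v=\mu(S)$, it follows that
$$\tfrac12\partial(S)-\partial(C)\le b(S\setminus C)-b(C\setminus S)\le\lambda\big(g(S)-g(C)+2\alpha(v+c)\big). \tag{3}$$

*The right parameters.* Let $\zeta_C=\sqrt{(1-c)/c}$ and $\rho_C=|\mathrm{cov}(C)|/\sqrt{c(1-c)}$, so that $\rho_C\zeta_C=p$. Let $\sigma$ be the sign of $\mathrm{cov}(C)$, and choose $\zeta\ge1$, $\rho$ and $\lambda$ with
$$\frac{\zeta_C}{1+\eta}\le\zeta\le\zeta_C,\qquad 1-3\eta\le\frac{\rho}{\rho_C}\le1-2\eta,\qquad\frac{2\phi(C)}{\eta p}\le\lambda\le\frac{4\phi(C)}{\eta p}.$$
Then $p/2\le\rho\zeta\le p\le1$, and such a choice occurs in the enumeration.

We have $\ell(c)\le(1+\eta)\sqrt{c(1-c)}$, so $g(C)\ge\eta pc$. Also
$$\partial(C)\le\tfrac12\lambda\eta pc,\qquad2\alpha c\le\tfrac14\eta pc,\qquad2\alpha v\le\eta\rho\,\ell(v).$$
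Substituting into (3) gives
$$0\le\frac{\partial(S)}{2\lambda}<\sigma\,\mathrm{cov}(S)-(1-\eta)\rho\,\ell(v). \tag{4}$$
In particular $\mathrm{cov}(S)\ne0$, so $S$ is listed.

By (4), $|\mathrm{cov}(S)|\ge(1-\eta)(1-3\eta)\rho_C\sqrt{v(1-v)}$. Squaring gives $K(S,T)\ge(1-8\eta)K(C,T)$. By (4) and Fact 3.1,
$$\phi(S)\le\frac{\partial(S)}{|\mathrm{cov}(S)|}\le2\lambda\le\frac{8\phi(C)}{\eta p}.\qquad∎$$

### 4.3 Fast Ball Partitions

Lemma 1.5 needs the random ball partition of Charikar et al. [CCG+98] in dimension up to $\Theta(\log n)$. For general point sets, [KPP26] gives an almost-linear-time version with slightly weaker separation. We need separation only along the edges of $G$, so we can replace each ball by its connected components.

To sample components without bias, we use canonical representatives, as in [KL83]. To abort searches early, we use random keys, as in [Coh97].

**Lemma 4.1.** *Given points $z_i\in\mathbb R^k$ for $i\in V$ and $r>0$, one can sample in expected time $\tilde O(mk)$ a partition of $V$ with two properties. Any $i,j$ in the same part have $\|z_i-z_j\|\le2r$. Each edge $ij$ is cut with probability at most $2\sqrt k\,\|z_i-z_j\|/r$.*

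*Proof.* Let $B_i$ be the ball of radius $r$ around $z_i$. Give each vertex $i$ an independent exponential key of rate $d_i$. Repeat the following trial until all vertices are assigned.

> Pick $i\in V$ uniformly and $x\in B_i$ uniformly. Use breadth-first search to explore the component $Q$ of $i$ in the subgraph induced by $\{j:x\in B_j\}$. Abort on reaching a vertex whose key is smaller than that of $i$. If the search finishes, the trial *produces* $Q$, and the unassigned vertices of $Q$ form a new part.

Assigned vertices continue to take part in trials. The diameter bound is immediate.

*Separation.* Fix the keys. For each $x$, each component is produced from exactly one starting vertex, namely the one with the least key. So every pair $(x,Q)$ occurs with the same density $1/(n|B_i|)$, where $|\cdot|$ is Lebesgue measure. A trial therefore produces a set containing a given vertex with probability exactly $1/n$.

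For an edge $ij$, let $\theta=|B_i\setminus B_j|/|B_i|$. If $x\in B_i\cap B_j$, then $i$ and $j$ lie in the same component. Thus a trial covers both with probability $(1-\theta)/n$, and exactly one with probability $2\theta/n$. The edge is cut with probability $2\theta/(1+\theta)\le2\theta$.

Every line parallel to $z_i-z_j$ meets $B_i\setminus B_j$ in length at most $\|z_i-z_j\|$. The ratio of the volumes of the unit balls in dimensions $k-1$ and $k$ is at most $\sqrt k$. Hence $\theta\le\sqrt k\,\|z_i-z_j\|/r$.

*Time.* Fix $i$ and $x$, and let $i=j_1,j_2,\dots$ be the order of the unaborted search, which does not depend on the keys. The edges of $j_l$ are scanned only if $i$ has the least key among $j_1,\dots,j_l$. Over the keys, the expected number of edges scanned is at most
$$\sum_l d_{j_l}\cdot\frac{d_i}{d_{j_1}+\dots+d_{j_l}}\le d_i(1+\ln M).$$
So a trial takes expected time $\tilde O(mk/n)$.

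For every fixed choice of keys, the trials are independent and identically distributed, and their expected number is $O(n\log n)$. Apply Wald's identity for fixed keys, and then average over the keys. ∎

### 4.4 Rounding

We combine dimension reduction with a random partition, following Lee, Oveis Gharan and Trevisan [LOT14]. Set
$$r=\frac{\sqrt\eta}{40},\qquad k=\Big\lceil4\ln\frac1{wr^2}\Big\rceil,\qquad\psi=\frac{96\sqrt{(k+1)\phi_0}}{r^3}.$$
Since $w\ge\tau\ge1/M$, we have $k=O(\log(m/\eta))$.

Call a part $Q$ of a partition $\mathcal P$ *large* if $\mu(Q)>(1+\eta)w$. A part that is not large is *good* if $\partial(Q)\le\psi\mu(Q)$, and *bad* otherwise. Define
$$W_{\mathcal P}(u)=\sum_{Q\text{ bad}}\sum_{i\in Q}\mu_i\|u_i\|^2+\sum_{Q\text{ large}}\frac1{2\mu(Q)}\sum_{i,j\in Q}\mu_i\mu_j\|u_i-u_j\|^2. \tag{5}$$
The term of a large part equals $\sum_{i\in Q}\mu_i\|u_i-\bar u_Q\|^2$, where $\bar u_Q$ is the $\mu$-weighted mean on $Q$. So the matrix $N_{\mathcal P}$ of this form is an orthogonal projection, and it can be applied in time $O(n)$.

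**Lemma 4.2.** *Given nonzero vectors $u_i$ of dimension $O(\log n)$ with $\sum_i\mu_i\|u_i\|^2=1$ and $\mathcal E(u)\le4\phi_0$, one can find in expected time $\tilde O(mk)$ a partition with $W_{\mathcal P}(u)\le\eta/16$.*

*Proof.* Let $\hat u_i=u_i/\|u_i\|$, and let $\Gamma$ be a matrix with $k$ rows and independent $N(0,1/k)$ entries. Apply Lemma 4.1 to
$$z_i=(\Gamma\hat u_i,\ \ln\|u_i\|)\in\mathbb R^{k+1}.$$
Within a part, the norms $\|u_i\|$ differ by a factor of at most $e^{2r}\le1+3r$. We bound the expectations of the two sums in (5).

*Bad parts.* Consider an edge $ij$ with $\|u_i\|\ge\|u_j\|$, and let $s=\|u_i-u_j\|/\|u_i\|$. If $s\le1/2$, then $\|\hat u_i-\hat u_j\|\le2s$ and $\ln(\|u_i\|/\|u_j\|)\le2s$, so $\mathbb E\|z_i-z_j\|\le4s$. The edge is therefore cut with probability at most $8\sqrt{k+1}\,s/r$. This bound holds trivially if $s>1/2$.

A bad part has $\mu(Q)<\partial(Q)/\psi$, and squared norms within it differ by a factor of at most $3$. So the first sum in (5) is at most
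$$\frac6{\psi M}\sum_{ij\text{ cut}}\max\{\|u_i\|^2,\|u_j\|^2\}.$$
By Cauchy–Schwarz, its expectation is at most
$$\frac{48\sqrt{k+1}}{\psi rM}\sum_{ij\in E}\|u_i-u_j\|\max\{\|u_i\|,\|u_j\|\}\le\frac{48\sqrt{(k+1)\mathcal E(u)}}{\psi r}\le r^2 .$$

*Large parts.* Call a pair $i,j$ *distorted* if $\|\Gamma(\hat u_i-\hat u_j)\|<\frac12\|\hat u_i-\hat u_j\|$. By the chi-squared tail bound, this has probability at most $(e^{3/4}/4)^{k/2}\le e^{-k/4}\le wr^2$.

For $i,j$ in the same part,
$$\|u_i-u_j\|\le(\|\hat u_i-\hat u_j\|+3r)\|u_i\|.$$
This is always at most $3\|u_i\|$, and it is at most $7r\|u_i\|$ if the pair is not distorted. As large parts have measure above $w$, the second sum in (5) is at most
$$\sum_i\mu_i\|u_i\|^2\Big(\frac{49r^2}2+\frac9{2w}\,\mu(\{j:i,j\text{ distorted}\})\Big).$$
Its expectation is at most $29r^2$.

By Markov's inequality, $W_{\mathcal P}(u)\le60r^2\le\eta/16$ with probability at least $1/2$. We evaluate $W_{\mathcal P}(u)$ and resample until this holds. ∎

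### 4.5 The Spectral Step

We prove Lemma 1.5 using matrix multiplicative weights [AK07]. The idea of continuing when the sparse sets found so far are too small comes from [OV11].

*The iteration.* Let $\gamma=\min\{\phi_0/2,\eta/8\}$, $\theta=\gamma/2$ and $R=\lceil5\gamma^{-2}\ln n\rceil$. In rounds $t=1,\dots,R$ we choose matrices $0\preceq N_t\preceq I$. Write
$$A_t=\theta\sum_{s<t}N_s,\qquad X_t=\frac{e^{A_t}}{\operatorname{tr}e^{A_t}}.$$

Round $t$ first computes vectors representing $X_t$. Let $P$ be a Taylor polynomial of $e^{A_t/2}$, of degree $O(1+\theta R)$, such that $0.9\,e^{A_t}\preceq P^2\preceq e^{A_t}$. Apply a Gaussian projection into $O(\log n)$ dimensions to the vectors $\mu_i^{-1/2}Pe_i$. By the Johnson–Lindenstrauss lemma, with high probability all squared norms and squared distances are preserved within a factor $1\pm0.1$. Rescale to obtain nonzero vectors $u_i$ with $\sum_i\mu_i\|u_i\|^2=1$.

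Let $W$ be any nonnegative combination of the forms $x_i^2$ and $(x_i-x_j)^2$, with matrix $N$. Its value on the unprojected vectors is $\langle N,P^2\rangle$. So, simultaneously for all such forms,
$$\tfrac12W(u)\le\langle N,X_t\rangle\le2W(u). \tag{6}$$

If $\mathcal E(u)>4\phi_0$, set $N_t=I-\mathcal L/2$. Otherwise, compute a partition $\mathcal P_t$ by Lemma 4.2 and set $N_t=N_{\mathcal P_t}$.

Each $N_s$ can be applied in time $O(m)$, and the projection needs only $O(\log n)$ products of $P$ with a vector. The expected total time is thus $\tilde O(m/\gamma^{O(1)})$. Restarting calls to Lemma 4.2 that run too long makes this a high-probability bound.

**Claim.** *If $c=\mu(C)\le w$ and $\phi(C)\le\phi_0$, then the good parts of some $\mathcal P_t$ have total measure at least $c/2$.*

Suppose not. Let $y$ be the unit vector with $y_i=\sqrt{\mu_i/c}\cdot1_C(i)$. We show that in every round
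$$y^\top N_ty\ge\langle N_t,X_t\rangle+\gamma. \tag{7}$$

If $N_t=I-\mathcal L/2$, then $y^\top N_ty=1-\phi(C)/2\ge1-\phi_0/2$, while (6) gives $\langle N_t,X_t\rangle\le1-\phi_0$.

If $N_t=N_{\mathcal P_t}$, then (6) gives $\langle N_t,X_t\rangle\le\eta/8$. A bad part contributes $\mu(C\cap Q)$ to $W_{\mathcal P_t}(1_C)$. A large part contributes
$$\mu(C\cap Q)\Big(1-\frac{\mu(C\cap Q)}{\mu(Q)}\Big)\ge\frac\eta{1+\eta}\,\mu(C\cap Q).$$
Bad and large parts cover at least half of the measure of $C$. Hence $y^\top N_ty=W_{\mathcal P_t}(1_C)/c\ge\eta/4$, which proves (7).

The Golden–Thompson inequality and $e^{\theta N_t}\preceq(1+\theta^2)I+\theta N_t$ give
$$\theta\sum_t y^\top N_ty\le\ln\operatorname{tr}e^{A_{R+1}}\le\ln n+\theta\sum_t\langle N_t,X_t\rangle+\theta^2R.$$
With (7), this implies $R\le4\gamma^{-2}\ln n$. This contradiction proves the claim.

*The output.* If no partition was computed, return $U=\emptyset$. Otherwise, take the partition whose good parts have the largest total measure. If one good part has measure at least $w/2$, let $U$ be that part. If not, add good parts to $U$ until its measure reaches $w/2$ or they run out.

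In either case $\mu(U)\le(1+\eta)w$, and $\partial(U)\le\psi\mu(U)$ by subadditivity. The claim gives $\mu(U)\ge c/2$. ∎

### 4.6 Restoring the Correlation

We prove Lemma 1.6. Let $v=\mu(U)$, and call a set $X$ *deficient* if
$$\mathrm{cov}(X)^2<(1-\delta)\varepsilon\tau(1-\tau)\mu(X)\mu(\bar X).$$
Since $C$ is a target, $\varepsilon\tau(1-\tau)\le p^2c/(1-c)\le4p^2v$. So every deficient $X\supseteq U$ has $|\mathrm{cov}(X)|\le2p\,\mu(X)$.

Suppose $U$ is deficient. If a deficient set $X$ is obtained from $U$ by adding vertices of $T$ of total measure $x$, then
$$\frac x2\le(1-\tau)x=\mathrm{cov}(X)-\mathrm{cov}(U)\le2p(2v+x).$$
Hence $x\le16pv\le\eta v$, and $\mu(X)\le(1+3\eta)w$.

If $X=U\cup T$ were deficient, this bound and $w\le1/2$ would give
$$K(X,T)=\frac{\tau\,\mu(\bar X)}{(1-\tau)\mu(X)}\ge\frac{1-3\eta}{1+3\eta}\cdot\frac{\tau(1-w)}{(1-\tau)w}\ge(1-6\eta)\varepsilon,$$
a contradiction.

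So the sequence has a first set $S$ that is not deficient. Whether or not $S=U$,
$$\mu(S\setminus U)\le16pv+\Delta/M.$$
It follows that $\mu(S)\le(1+3\eta)/2+1/20\le0.7$. As $v\le0.55$, both sides of $S$ have measure at least $v/2$. By Fact 3.1,
$$\phi(S)\le\frac2v\Big(\partial(U)+16pv+\frac\Delta M\Big).$$
The lemma follows because $Mv\ge\mathrm{vol}(C)/2$. ∎

## 5 Connection to Small-Set Expansion

This section proves Theorem 1.2. We view a weighted graph as a symmetric probability distribution $\omega$ on ordered pairs of vertices, with $\mu(x)=\sum_y\omega(x,y)$ and $\partial(S)=\omega(S\times\bar S)$.

For $u\le1/2$, let $I_\xi(u)=\Pr[Z>s\ge Z']$, where $Z,Z'$ are standard Gaussians of correlation $1-\xi/2$ and $\Pr[Z>s]=u$. We use Theorem 3.5 of Raghavendra, Steurer and Tulsiani in the following form.

**Theorem 5.1 [RST12].** *There is $\xi_0\in(0,1]$ such that, for all integers $q\ge2$, all $\xi\in(0,\xi_0]$ and all $\gamma>0$, it is SSE-hard to distinguish between these cases for a weighted graph $H$:*

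- *YES: some set $Y_0$ has $\mu_H(Y_0)=1/q$ and $\partial_H(Y_0)\le2\xi/q$.*
- *NO: every set $Y$ with $\mu_H(Y)\le1/2$ has $\partial_H(Y)\ge I_\xi(\mu_H(Y))-\gamma$.*

We also need the standard estimate
$$I_\xi(u)=\Omega\big(u\min\{1,\sqrt{\xi\log(1/u)}\}\big). \tag{8}$$
To see it, note that the Gaussian hazard rate on $[s,\infty)$ is at least $\max\{s,1/2\}=\Omega(\sqrt{\log(1/u)})$. So the event $s<Z\le s+\sqrt\xi$ has probability at least of the order in (8). On this event, $Z'\le s$ whenever the independent standard Gaussian component of $Z'$ is at most $-2$.

*Proof of Theorem 1.2.* Implicit constants depend only on $\delta$. We may assume $\phi$ is rational.

**Parameters.** Let $q=\max\{4,\lceil8\varepsilon/\tau\rceil\}$, so that $2+\varepsilon/\tau\le q\le4+8\varepsilon/\tau$. Choose a rational $a$ with
$$0.9\sqrt{8\varepsilon\tau/q}\le a\le\sqrt{8\varepsilon\tau/q}.$$
Then $a\le\tau$ and
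$$(aq)^2\le32\varepsilon\tau+64\varepsilon^2\le1. \tag{9}$$
Let $b=\min\{a,\phi/(4q)\}$ and $\xi=\min\{\xi_0,\phi/8\}$. Take $H$ from Theorem 5.1, with $\gamma$ to be fixed below.

**Construction.** Form $H'$ by adding a vertex $o$ to $H$, with weights
$$\omega'(x,y)=(1-a-b)\,\omega(x,y),\qquad\omega'(o,x)=\omega'(x,o)=b\,\mu_H(x),\qquad\omega'(o,o)=a-b.$$
In $H'$, the vertex $o$ has measure $a$, and every other $x$ has measure $(1-a)\mu_H(x)$.

Form $H''$ by splitting each vertex into $L$ copies, with weight $\omega'(x,y)/L^2$ on each pair of copies. Let $T$ contain all copies of $o$ and a fraction $(\tau-a)/(1-a)$ of the copies of every other vertex. Here $L=\Theta(|V(H)|)$ is chosen to make this number of copies an integer. Then $\mu(T)=\tau$.

Finally, form $G$ by deleting loops and replacing each weight $\omega''$ by $\lceil n^3\omega''\rceil$ parallel edges, where $n=|V(H'')|$. The graph $G$ is connected and has maximum degree $o(m)$. Every $\mu(S)$ and $\partial(S)$ changes by $o(1)$, uniformly in $S$.

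By Fact 3.2, cuts of constant correlation have both sides of constant measure, so their correlation and conductance also change by $o(1)$. It therefore suffices to analyze $H''$ with constant-factor slack.

**YES case.** Let $C$ consist of all copies of $Y_0\cup\{o\}$. Then
$$c=a+\frac{1-a}q\in\Big[\frac1q,\frac2q\Big],\qquad\mathrm{cov}(C)=a(1-\tau)\Big(1-\frac1q\Big).$$
Hence
$$K(C,T)=\frac{a^2(1-\tau)(1-1/q)}{\tau c(1-a)}\ge\frac{3a^2q}{16\tau}\ge1.2\,\varepsilon,\qquad\phi(C)\le q\Big(\frac{2\xi}q+b\Big)\le\frac\phi2 .$$

**NO case.** Let $K(S,T)\ge(1-\delta)\varepsilon/2$ and $v=\mu(S)\le1/2$. Fact 3.2 gives $v=\Omega(\varepsilon\tau)$ and $v=O(1/q)$. We may assume $\phi(S)\le1/4$.

Let $h(x)$ be the fraction of the copies of $x$ that lie in $S$. Let $X=\{x:h(x)>1/2\}$, which we identify with its set of copies. Then
$$\partial(S)=\frac12\sum_{x,y}\omega'(x,y)\big[h(x)(1-h(y))+(1-h(x))h(y)\big]\ge\frac12\mu(S\triangle X),$$
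because the bracket is at least $\min\{h(x),1-h(x)\}$. So $\partial(X)\le3\partial(S)$ and $v/2\le\mu(X)\le3v/2$. If $\mu(X)>1/2$, replace $X$ by its complement, which satisfies the same bounds.

Let $Y=X\setminus\{o\}$ and $u=\mu_H(Y)$. As $a\le1/4$, we have $u\le\min\{2/3,2v\}$. We claim that
$$\partial_H(Y)\ge\Omega\big(\min\{1,\sqrt{\phi\log q}\}\big)\,u-\gamma\ge\Omega(\Psi)\,u-\gamma.$$
If $u\le1/2$, this follows from (8), since $u=O(1/q)$ gives $\log(1/u)=\Omega(\log q)$. If $u>1/2$, then $q=O(1)$, and we apply (8) to the complement of $Y$, whose measure is at least $1/3$.

If $o\in X$, the edges at $o$ contribute $b(1-u)\ge b/3$ to $\partial(X)$. By (9),
$$\frac ba=\min\Big\{1,\frac{\phi}{4aq}\Big\}=\Omega(\Psi).$$
Since $1-a-b\ge1/2$, we conclude that
$$3\partial(S)\ge\partial(X)\ge\Omega(\Psi)\big(u+a\cdot1_{o\in X}\big)-\gamma\ge\Omega(\Psi)\,v-\gamma.$$
Taking $\gamma$ to be a sufficiently small multiple of $\Psi\varepsilon\tau$ gives $\phi(S)=\Omega(\Psi)$. ∎

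## 6 Open Problems and Extensions

Theorems 1.1 and 1.2 match for every fixed $\delta>0$, but they leave the best dependence on $\delta$ open. In particular, we do not know the optimal guarantee independent of $n$ at $\delta=0$. We have also not determined the right guarantee when the one-vertex term in (b) dominates. Finally, the logarithmic factors in our running time are large, and a practical algorithm with the same guarantee would be valuable.

## References

- [ADK25] D. Agassy, D. Dorfman, H. Kaplan. Improved tree sparsifiers in near-linear time. arXiv:2511.06574.
- [AK07] S. Arora, S. Kale. A combinatorial, primal-dual approach to semidefinite programs. STOC 2007.
- [AL08] R. Andersen, K. Lang. An algorithm for improving graph partitions. SODA 2008.
- [ALLS24] A. Anand, E. Lee, J. Li, T. Saranurak. Approximating small sparse cuts. arXiv:2403.08983.
- [ARV04] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. STOC 2004.
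- [BFK+14] N. Bansal, U. Feige, R. Krauthgamer, K. Makarychev, V. Nagarajan, J. Naor, R. Schwartz. Min-max graph partitioning and small set expansion. SIAM J. Comput., 2014.
- [CCG+98] M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS 1998.
- [Coh97] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. J. Comput. Syst. Sci., 1997.
- [FLGM23] K. Fountoulakis, M. Liu, D. Gleich, M. Mahoney. Flow-based algorithms for improving clusters: a unifying framework, software, and performance. SIAM Review, 2023.
- [Fre97] G. Frederickson. Ambivalent data structures for dynamic 2-edge-connectivity and k smallest spanning trees. SIAM J. Comput., 1997.
- [KL83] R. Karp, M. Luby. Monte-Carlo algorithms for enumeration and reliability problems. FOCS 1983.
- [KPP26] R. Krauthgamer, A. Petruschka, N. Petruschka. Fast metric decompositions in high dimension. arXiv:2608.22488.
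- [LNPS23] J. Li, D. Nanongkai, D. Panigrahi, T. Saranurak. Near-linear time approximations for cut problems via fair cuts. SODA 2023.
- [LOT14] J. Lee, S. Oveis Gharan, L. Trevisan. Multiway spectral partitioning and higher-order Cheeger inequalities. J. ACM, 2014.
- [LR04] K. Lang, S. Rao. A flow-based method for improving the expansion or conductance of graph cuts. IPCO 2004.
- [MOV09] M. Mahoney, L. Orecchia, N. Vishnoi. A spectral algorithm for improving graph partitions. arXiv:0912.0681v1.
- [MOV12] M. Mahoney, L. Orecchia, N. Vishnoi. A local spectral method for graphs: with applications to improving graph partitions and exploring data graphs locally. JMLR 13, 2012.
- [OV11] L. Orecchia, N. Vishnoi. Towards an SDP-based approach to spectral methods. SODA 2011.
- [OZ14] L. Orecchia, Z. A. Zhu. Flow-based algorithms for local graph clustering. SODA 2014.
- [Räc08] H. Räcke. Optimal hierarchical decompositions for congestion minimization in networks. STOC 2008.
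- [RS10] P. Raghavendra, D. Steurer. Graph expansion and the Unique Games Conjecture. STOC 2010.
- [RST10] P. Raghavendra, D. Steurer, P. Tetali. Approximations for the isoperimetric and spectral profile of graphs and related parameters. STOC 2010.
- [RST12] P. Raghavendra, D. Steurer, M. Tulsiani. Reductions between expansion problems. CCC 2012; arXiv:1011.2586.
- [RT12] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA 2012.
- [VKG19] N. Veldt, C. Klymko, D. Gleich. Flow-based local graph clustering with better seed set inclusion. SDM 2019.
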